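# Decomposing Multiroute Flows in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known combinatorial algorithms for the multiroute maximum flow problem ($m$-MFP) on a network $G=(V,A,u)$ first compute an arc-flow and then decompose it into weighted $m$-routes. The best published bound for the second stage is $O(|A|^2)$. We give a deterministic, strongly polynomial algorithm that finds an exact decomposition in $O(|A||V|^{2/3}\log^{3/2}|V|)$ time, for every $m$ and every network without parallel arcs. Each route is output by naming the arcs in which it differs from the preceding one. Writing all routes in full can take $\Omega(|V||A|)$ space.

The same algorithm computes Birkhoff–von Neumann decompositions in this format, and fully explicit optimal preemptive open shop schedules. On sparse instances it lowers the exponent of the running time from $2$, where it has stood since 1976, to $5/3$. No exponent below $3/2$ is possible for this format. If routes are needed only on request, $O(|A|\log^2|V|)$ preprocessing time suffices.

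**Keywords** multiroute flow, flow decomposition, Birkhoff–von Neumann decomposition, preemptive open shop, strongly polynomial algorithm

## 1 Introduction

**The Problem:** An *$m$-route* is the arc set of $m$ arc-disjoint $s$-$t$ paths. The problem $m$-MFP asks for an *$m$-route path-flow* of maximum value, that is, nonnegative weights on $m$-routes that respect the capacities and have maximum sum. An *$m$-route arc-flow* of value $F/m$ is an ordinary feasible flow of value $F$ that puts at most $F/m$ on each arc.

Kishimoto [15] proved that every such arc-flow yields a path-flow of the same value. An optimal arc-flow takes $O(m)$ ordinary maximum flow computations [1, 15], a bound that Du and Chandrasekaran [3] explained through Newton's method. The arc-flow does not say which paths should be used together, however. For that one needs the decomposition, and its worst-case cost can exceed that of the optimization.

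We study the decomposition in a more general setting. Input networks have no loops, parallel arcs or isolated vertices, so $|V|/2\le |A|\le |V|^2$. Auxiliary networks may have loops and parallel arcs. Running times count arithmetic operations and comparisons.

**Definition 1.1** *Let $(V,A)$ be a directed network with integer supplies $b\in Z^V$.*

(1) *A **flow** is a vector $x\in[0,1]^A$ whose outflow minus inflow is $b_v$ at each vertex $v$. It is **integral** if $x\in\{0,1\}^A$. We identify an integral flow with its set of arcs of value one.*

(2) *A **decomposition** of $x$ is a sequence of terms $(\lambda_i,y^i)$, with each $y^i$ an integral flow, such that $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $\sum_i\lambda_iy^i=x$.*

(3) *A **switch** is an arc on which two consecutive flows $y^i,y^{i+1}$ differ, counted once for each such $i$. The **switch list** consists of $y^1$, the weights, and the switches for each $i$.*

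If the weights are read as durations, the switch list states when every arc is turned on and off. In a scheduling problem it is the Gantt chart.

**Previous Work:** Kishimoto's decomposition [15] solves a sequence of bipartite matching problems. Aggarwal and Orlin [1] use $O(|A|)$ unit-capacity flow problems instead. Both running times are worked out in [3, Theorems 1.3 and 1.4]. Du and Kabadi [4] reduced the time to $O(|A|^2)$.

A classical special case is the Birkhoff–von Neumann decomposition of an $n\times n$ doubly stochastic matrix with $r$ nonzero entries. It is essentially the preemptive open shop problem. Gonzalez and Sahni [12] solved it in $O(r^2)$ time. Gabow and Kariv [7] obtained $O(nr\log K)$ when the entries scale to integers at most $K$. Goel, Kapralov and Khanna [8] obtained $O(nr\log^2 n)$ expected time. For an open shop with $\mu$ machines and $r$ operations, Gonzalez [11] gave the bound $O(r+\min\{r^2,\mu^4\})$.

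All these bounds are at least quadratic on sparse instances. This is unavoidable when each term is written in full, as with the flow decomposition barrier of Goldberg and Rao [10]. To our knowledge, no subquadratic algorithm was known for the switch list either.

**New Results:** Our main theorem gives such an algorithm.

**Theorem 1.2** *Given a flow $x$, a deterministic strongly polynomial algorithm computes the switch list of a decomposition of $x$ with $O(|A|)$ terms in $O(|A||V|^{2/3}\log^{3/2}|V|)$ time.*

**Corollary 1.3** *The following can be computed deterministically.*

(i) *From an $m$-route arc-flow, the switch list of an $m$-route path-flow of the same value, in $O(|A||V|^{2/3}\log^{3/2}|V|)$ time. The bound does not depend on $m$.*

(ii) *The switch list of a Birkhoff–von Neumann decomposition of a doubly stochastic matrix of order $n\ge2$ with $r$ nonzero entries, in $O(rn^{2/3}\log^{3/2}n)$ time.*

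(iii) *A minimum-makespan preemptive schedule for an open shop with $\mu\ge2$ machines and $r$ nonzero operations, with every processing interval listed, in $O(r+\min\{r,\mu^2\}\,\mu^{2/3}\log^{3/2}\mu)$ time.*

A switch list can require $\Omega(|V|\sqrt{|A|})$ entries (Proposition 4.1). For sparse networks the best exponent therefore lies between $3/2$ and $5/3$. We do not close this gap. Nearly linear time is possible if the terms are stored implicitly.

**Theorem 1.4** *Given a flow $x$, a deterministic strongly polynomial algorithm builds, in $O(|A|\log^2|V|)$ time, a representation of a decomposition of $x$ with $O(|A|\log|V|)$ terms. The weights are stored explicitly. Given $i$, one entry of $y^i$ can be found in $O(\log|V|)$ time, and all its arcs can be listed in $O((1+|y^i|)\log|V|)$ time.*

The method is to split $x$, in nearly linear time, into about $|A|/d$ flows whose fractional arcs contain at most $d$ independent cycles. Each of these flows lives on a contracted network with $O(d)$ arcs, where it can be decomposed in about $d^2$ steps. Augmenting along shortest cycles keeps the number of switches in the original network to about $|V|\sqrt d$ per flow. The two costs balance at $d=|V|^{2/3}$.

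Several ingredients have precedents.

- Halving a flow is a real-valued version of the Euler partition [7].
- Canceling cycles with dynamic trees is standard [9, 13, 18].
- The scheme in Section 3 is that of [1, 4, 12], with a particular choice of augmentation.
- Bernstein, Holm and Rotenberg [2] counted long augmenting paths, under vertex arrivals, by an invariant that does not depend on the current matching. We follow that strategy for deletions.
- Our invariant uses the generic matrix of Edmonds [5]; see [16] for a related algebraic treatment of terminal linkages. The accompanying sampling argument adapts one of Karger [14].

Section 2 gives the splitting algorithm and proves Theorem 1.4. Section 3 treats the flows that it produces. Section 4 combines the two, and Section 5 concludes. Three proofs are deferred to the appendices.

## 2 Splitting Algorithm

For a flow $x$, let $S(x)=\{e:0<x_e<1\}$. The **rank** $\gamma(x)$ is the dimension of the cycle space of $S(x)$, with directions ignored. Thus

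$$|S(x)|\le |V|+\gamma(x).\tag{1}$$

Since supplies are integers, no vertex has degree one in $S(x)$. Hence $x$ is integral exactly when $\gamma(x)=0$.

To *reverse* an arc $e$ is to change its direction, replace $x_e$ by $1-x_e$, and adjust the supplies of its ends. This preserves flows and integrality.

**Lemma 2.1** *For any flow $x$ one can construct, in linear time, a network with at most $3\gamma(x)$ arcs, called the **kernel** of $x$, with the following properties.*

(i) *The kernel arcs correspond to the classes of a partition of $S(x)$ into **chains**. Every arc of a chain is labeled direct or opposite, and each chain has a direct arc.*

(ii) *The flows of the kernel correspond bijectively to the flows that agree with $x$ outside $S(x)$. A value $\beta$ on a kernel arc gives $\beta$ on the direct arcs of its chain and $1-\beta$ on the opposite arcs.*

**Proof:** Remove the arcs outside $S(x)$, adjust the supplies, and discard isolated vertices. Suppose a vertex of degree two meets two distinct arcs. After a reversal if necessary, one enters and the other leaves. Their values differ by less than one, so the supply of the vertex is zero. Every flow therefore gives them equal values, and we merge them. All such merges can be done by walking once along each chain.

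Each remaining component is a single loop or has minimum degree at least three. In either case its number of arcs is at most three times the dimension of its cycle space. □

We use two ways of halving a flow. Below, $a$ is the number of arcs in the network to which the lemma is applied.

**Lemma 2.2** *In $O(a\log(a+1))$ time one can write a flow $x$ as $(x'+x'')/2$, where $x',x''$ are flows and $\gamma(x')+\gamma(x'')\le\gamma(x)$.*

**Lemma 2.3** *Suppose we are also given an integral flow $y$ with $\|x-y\|_\infty<1/2$. In the same time one can write $x=(x'+x'')/2$ with flows satisfying*

$$\gamma(x')\le\lceil\gamma(x)/2\rceil,\qquad \gamma(x'')\le\lfloor\gamma(x)/2\rfloor,$$

*and with $\|x'-y\|_\infty$ and $\|x''-y\|_\infty$ at most $2\|x-y\|_\infty$.*

**Proof of Lemmas 2.2 and 2.3:** See Appendix A. □

Lemma 2.2 may leave all the rank in one half. Repeating it therefore does not give a shallow recursion. We stop at logarithmic depth and mix the unfinished flows with a much heavier integral flow. Lemma 2.3 then applies to the mixture.

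**Algorithm SPLIT**

**Input:** A flow $x$ and an integer $d\ge1$.

**Output:** Two binary trees of weighted flows. The nodes of rank at most $d$ are leaves, called **pieces**.

**Step 0.** Starting from $x$, apply Lemma 2.2 repeatedly, always keeping a half of smaller rank, until an integral flow $y^*$ is reached. Put $\delta=1/(2|A|)$ and $\hat x=(x-\delta y^*)/(1-\delta)$.

**Step 1.** Start the first tree with $\hat x$, of weight $1-\delta$. Let $J=\lceil\log_2(2|A|^3)\rceil$. Split each node of rank greater than $d$ and depth less than $J$ by Lemma 2.2. Each child receives half the weight.

**Step 2.** Remove the nodes at depth $J$ whose rank exceeds $d$. Let $\varepsilon$ be their total weight and $z$ their weighted sum. Put $x^\circ=(\delta y^*+z)/(\delta+\varepsilon)$.

**Step 3.** Start the second tree with $x^\circ$, of weight $\delta+\varepsilon$. Split each node of rank greater than $d$ by Lemma 2.3, with $y=y^*$. Each child receives half the weight. ■

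Each split in Steps 1 and 3 is performed on the kernel of the node. A child stores its own kernel and the correspondence of Lemma 2.1 with its parent's kernel. A root stores the correspondence with the input network.

**Theorem 2.4** *Algorithm* SPLIT *is strongly polynomial and takes $O(|A|\log^2|V|)$ time. Its pieces, with their weights, express $x$ as a convex combination, and their ranks sum to at most $2|A|$. The trees have depth $O(\log|V|)$ and $O(1+(|A|/d)\log|V|)$ nodes. On each level of either tree, the ranks sum to at most $|A|$.*

**Proof:** Step 0 ends after at most $\lfloor\log_2|A|\rfloor+1$ halvings. So $x$ is a convex combination of flows in which $y^*$ has weight at least $\delta$. It follows that $\hat x$ is a flow.

In both kinds of split, the ranks of the children sum to at most the rank of the parent. This gives the bounds on sums of ranks. It also shows that at most $|A|/d$ nodes are split on any level.

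Each node removed in Step 2 has rank at least two, so $\varepsilon\le 2^{-J}|A|/2$. Consequently

$$\|x^\circ-y^*\|_\infty\le \varepsilon/\delta\le 1/(2|A|).$$

By induction, a node at depth $j$ of the second tree has rank at most $\lceil|A|/2^j\rceil$ and distance at most $2^j/(2|A|)$ from $y^*$. If it must be split, then $2^j<|A|$, and this distance is below $1/2$. In particular $y^*$ agrees with the node on its integral arcs, so $y^*$ defines an integral flow of its kernel. Thus Lemma 2.3 applies, and the depth is at most $\lceil\log_2|A|\rceil$. Every step preserves the total weight and the weighted sum.

Splitting a node of rank $\gamma$ and constructing the kernels of its children takes $O(\gamma\log|V|)$ time. Each level therefore takes $O(|A|\log|V|)$ time, as does each halving in Step 0. The vector $z$ is obtained in one upward pass through the stored correspondences.

Finally, the flow values in a tree are bounded numbers that are integer combinations of $1$ and the entries of its root. The same holds for the intermediate values in each split and in Step 0. The weights and the two roots are given by the formulas above. All these numbers have polynomial encoding length when the input is rational. □

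**Proof of Theorem 1.4:** Run SPLIT with $d=1$. A piece of rank zero is integral. The kernel of a piece of rank one is a single loop, whose values $0$ and $1$ give two terms. This yields $O(|A|\log|V|)$ terms and their weights. To find one entry of a term, follow the arc through the correspondences from the root down to the piece.

To list a term, work upwards from the piece. Suppose we know the arcs of value one in a child's kernel. The arcs of value one in the parent's network are of three kinds:

- arcs fixed at one in the child;
- direct arcs of chains of value one;
- opposite arcs of chains of value zero.

For the last kind, scan a stored list of the chains that have an opposite arc. Every such chain also has a direct arc, so it contributes an arc whatever its value. The work is therefore linear in the number of arcs produced, plus a constant. Because each chain has a direct arc, this number never decreases on the way up. Each level thus costs $O(1+|y^i|)$. □

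## 3 Augmenting-Cycle Algorithm for Flows of Small Rank

Let $x$ be a piece, viewed as a flow of the input network. Composing the stored correspondences assigns to every arc of its kernel a chain of input arcs. The **length** of the kernel arc is the number of input arcs in this chain.

### 3.1 The Algorithm

For an integral flow $y$, the *residual graph* contains each arc with $y_e=0$ in its own direction and each arc with $y_e=1$ in the reverse direction. Flipping $y$ along a directed residual cycle gives another integral flow.

**Algorithm SWEEP**

**Input:** A flow $x$ on its kernel, with arc lengths.

**Output:** A decomposition of $x$.

**Step 0.** Find an integral flow $y$ of the kernel as in Step 0 of SPLIT. Put $\theta=1$ and $z=x$. Declare all kernel arcs *free*.

**Step 1.** The *slack* of an arc $e$ is $z_e$ if $y_e=1$, and $\theta-z_e$ if $y_e=0$. Let $\Delta$ be the minimum of $\theta$ and all slacks. Output $(\Delta,y)$. Replace $z$ by $z-\Delta y$ and $\theta$ by $\theta-\Delta$. If $\theta=0$, stop.

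**Step 2.** Choose a free arc $e$ whose slack is now zero. Find a shortest directed residual cycle through $e$ that uses only free arcs, and flip $y$ along it. Declare $e$ no longer free, and go to Step 1. ■

**Lemma 3.1** *Let $\gamma=\gamma(x)$. Algorithm* SWEEP *outputs a decomposition of $x$ and executes Step 2 at most $\gamma$ times. It takes $O(1+\gamma^2\log(\gamma+1))$ time on the kernel. Each Step 2 changes the fewest input arcs possible, among all integral flows of the kernel that differ from $y$ on $e$ and agree with $y$ on the arcs that were not free.*

**Proof:** We show that, while $\theta>0$, the vector $z/\theta$ is a flow that agrees with $y$ on all arcs that are not free. Step 1 preserves this by the choice of $\Delta$.

If $\theta>0$ after Step 1, some arc $e$ has slack zero. It is free, because the other arcs have slack $\theta$. We have $z_e/\theta=1-y_e$. Hence $z/\theta-y$ defines a nonnegative circulation on the free residual arcs that is positive on $e$. The required cycle therefore exists, and flipping along it preserves the invariant. At termination $0\le z\le\theta=0$, so the output decomposes $x$.

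Step 2 removes from the free set an arc that lies on a cycle of free arcs. This can happen at most $\gamma$ times. The kernel has at most $3\gamma$ arcs, so Dijkstra's algorithm gives the time bound.

Any competing integral flow differs from $y$ on an arc-disjoint union of free residual cycles. One of these passes through $e$, which proves the last claim. □

### 3.2 The Number of Switches

A single augmentation may change $\Omega(|V|)$ input arcs. If most augmentations did so, splitting would gain nothing. The next lemma rules this out.

**Lemma 3.2** *Let $H_0\supseteq H_1\supseteq\cdots\supseteq H_T$ be simple bipartite graphs on the same $n$ rows and $n$ columns, each with a perfect matching. For $1\le k\le T$, let $M_k$ be a perfect matching of $H_{k-1}$ with exactly one edge missing from $H_k$. Let $\ell_k$ be the minimum of $|M_k\setminus M|$ over the perfect matchings $M$ of $H_k$. Then*

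$$\sum_{k=1}^T\ell_k\le 8n\sqrt T\,\ln(4n).$$

**Proof:** See Appendix B. □

**Lemma 3.3** *If $p=|S(x)|\ge1$, the output of* SWEEP *has at most $16p\sqrt{\gamma(x)}\ln(8p)$ switches on input arcs.*

**Proof:** Restrict the input network to $S(x)$, and let $b'$ be the adjusted supplies. The positive supplies sum to at most $p$. We construct a bipartite graph $H_0$ with $n\le 2p$ rows and as many columns.

- Each arc has a row located at its head and a column located at its tail. They are joined by the *idle edge* of the arc.
- Each vertex $v$ has $b'_v$ further rows if $b'_v>0$, and $-b'_v$ further columns if $b'_v<0$.
- Each row is joined to every column located at the same vertex.

A perfect matching defines an integral flow, consisting of the arcs whose idle edges are not used. Conversely, every integral flow arises in this way. Take the idle edges of its zero arcs; conservation then allows the remaining rows and columns to be paired at each vertex.

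The $k$th execution of Step 2 fixes the value of a kernel arc. By Lemma 2.1, this is the same as fixing one input arc $e'$ of its chain. Obtain $H_k$ from $H_{k-1}$ as follows. If $e'$ is fixed at one, delete its idle edge. If $e'$ is fixed at zero, delete all other edges at its row. The perfect matchings of $H_k$ then represent exactly the integral flows that obey the first $k$ fixings.

Let $M_k\subseteq H_{k-1}$ represent $y$ just before this execution. Exactly one edge of $M_k$ is missing from $H_k$. If two matchings give different values to an arc, they match the row of that arc differently. By the last claim of Lemma 3.1, the execution therefore makes at most $\ell_k$ switches. Now apply Lemma 3.2 with $T\le\gamma(x)$. □

## 4 Subquadratic Decomposition

### 4.1 Main Algorithm

**Algorithm DECOMPOSE**

**Input:** A flow $x$.

**Output:** The switch list of a decomposition of $x$.

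**Step 0.** Run SPLIT with $d=\lceil|V|^{2/3}\rceil$.

**Step 1.** Traverse both trees depth first, maintaining an array $y\in\{0,1\}^A$. On entering a node, write into $y$ the values of the input arcs that have just become integral. Also compute the list of input arcs that are still fractional, with their kernel arcs and labels.

**Step 2.** At each piece run SWEEP. Write its initial flow and all its flips into $y$, and multiply its output weights by the weight of the piece. Report the first term in full. For each later term, report the arcs whose values differ from those of the preceding term. ■

**Proof of Theorem 1.2:** Once a node has been entered, the writes in its subtree affect only arcs that are fractional at that node. So at each piece the array holds the correct values of all integral arcs. Theorem 2.4 and Lemma 3.1 now show that the output decomposes $x$. By logging the writes, we report the switches in time proportional to the number of writes.

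The trees have $K=O((|A|/d)\log|V|)$ nodes. Let $\gamma_i\le d$ be the ranks of the pieces, so that $\sum_i\gamma_i\le2|A|$. The number of terms is at most $\sum_i(\gamma_i+1)\le 2|A|+K=O(|A|)$.

Step 0 takes $O(|A|\log^2|V|)$ time. By (1), entering a child of a node of rank $\gamma$ costs $O(|V|+\gamma)$. Hence Step 1, together with writing the initial flows of the pieces, takes

$$O(K|V|+|A|\log|V|)=O(|A||V|^{1/3}\log|V|).$$

By Lemma 3.1, the computations on the kernels take

$$O\Big(K+\sum_i\gamma_i^2\log|V|\Big)=O(|A|\,d\log|V|).\tag{2}$$

Each piece has at most $|V|+d\le2|V|$ fractional arcs. The Cauchy–Schwarz inequality gives $\sum_i\sqrt{\gamma_i}\le\sqrt{2|A|K}$. By Lemma 3.3, writing the flips therefore takes

$$O\big(|V|\log|V|\cdot\sqrt{|A|K}\big)=O\big(|A||V|\,d^{-1/2}\log^{3/2}|V|\big).\tag{3}$$

Both (2) and (3) are $O(|A||V|^{2/3}\log^{3/2}|V|)$.

The values $z_e$, $\theta$ and $\Delta$ in SWEEP lie in $[0,1]$ and are integer combinations of $1$ and the entries of the piece. Together with Theorem 2.4, this shows that the algorithm is strongly polynomial. □

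### 4.2 Applications

**Proof of Corollary 1.3:** (i) Let $f$ be an $m$-route arc-flow of value $F/m>0$. Cancel its directed cycles in $O(|A|\log|V|)$ time [18], and restrict the network to the remaining support. Then $x=mf/F$ is a flow with supply $m$ at $s$, supply $-m$ at $t$, and zero supply elsewhere. Since the network is acyclic, every integral flow is an $m$-route. Apply Theorem 1.2 and multiply the weights by $F/m$.

(ii) Use one arc from row to column for each nonzero entry. Give each row supply $1$ and each column supply $-1$. The integral flows are permutation matrices.

(iii) Ignore machines and jobs with no work. Let $C$ be the largest total processing time of a job or a machine. No schedule is shorter than $C$.

Scan the jobs and collect them into groups, opening a new group whenever the total of the current one would exceed $C$. Two consecutive groups have total greater than $C$, and all the work is at most $\mu C$. So there are at most $2\mu$ groups.

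Let $P$ be the group-by-machine matrix of processing times. It has at most $\min\{r,2\mu^2\}$ nonzero entries. Choose nonnegative diagonal matrices $D_1,D_2$ so that

$$\frac1C\begin{pmatrix}P&D_1\\ D_2&P^{\mathsf T}\end{pmatrix}$$

is doubly stochastic. Apply (ii) and run the $i$th permutation for time $C\lambda_i$. The switches in the block $P$ give all processing intervals of a schedule of length $C$ for the groups. Fill the intervals of each group-machine pair with its original operations, one after another. This adds at most $r$ intervals and $O(r)$ time. □

In particular, $m$-MFP can be solved, with a switch list as output, by $O(m)$ maximum flow computations and $O(|A||V|^{2/3}\log^{3/2}|V|)$ further time. The latter replaces the term $|A|^2$ in the bound following [3, Corollary 2.4].

### 4.3 A Lower Bound

**Proposition 4.1** *Let $q\ge2$, $1\le g\le q$ and $1\le m\le qg$ be integers. There is an instance of $m$-MFP with $|V|=\Theta(qg)$ and $|A|=\Theta(q^2)$ that has a unique maximum path-flow. Its routes have total size $\Omega(|V||A|)$, and every ordering of them has $\Omega(|V|\sqrt{|A|})$ switches.*

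**Proof:** Take the directed paths $s,v_1,\dots,v_{qg}$ and $w_1,\dots,w_{qg},t$, together with $m-1$ further internally disjoint $s$-$t$ paths of two arcs each. Give all their arcs capacity one. For $1\le i,j\le q$, add a cross arc $(v_{ig},w_{jg})$ of capacity $1/q^2$.

An $m$-route must use all $m$ arcs leaving $s$. It therefore contains exactly one cross arc, which determines it. The maximum value is one, and it is attained only by giving each of the $q^2$ routes weight $1/q^2$.

The route through $(v_{ig},w_{jg})$ has at least $ig$ arcs, so the total size is $\Omega(q^3g)$. Any two routes differ in at least $g$ arcs, so every ordering has at least $(q^2-1)g$ switches. □

## 5 Conclusions

For every $m$, a multiroute arc-flow can be decomposed exactly in subquadratic time when the routes are reported by their differences. It can be decomposed in nearly linear time when they are reported on request. The first result also gives a subquadratic algorithm for preemptive open shop scheduling, with no change in the usual output.

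The main open question is whether the running time of Theorem 1.2 can be reduced to $|V|\sqrt{|A|}$, up to logarithmic factors, matching Proposition 4.1. Algorithm SPLIT pays no attention to which routes are close to one another. A splitting rule that keeps nearby routes in the same piece would be a natural way to improve (3).

## APPENDIX A

Dynamic trees [9, 18] maintain a forest under links and cuts. They can find a root, find a bottleneck arc on a tree path, and push flow along that path in either direction. Each operation takes logarithmic amortized time.

**Proof of Lemma 2.2:** Put $c_e=\min\{x_e,1-x_e\}$. We maintain a signed circulation $g$ with $|g_e|\le c_e$ and a forest $H$. Initially $g=0$ and $H$ is empty.

Insert the arcs of $S(x)$ into $H$ one at a time. Whenever an undirected cycle forms, push $g$ around it until some arc of the cycle has $|g_e|=c_e$. Remove one such arc from $H$; its value never changes again. This takes $O(a)$ dynamic tree operations.

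Set $x'=x+g$ and $x''=x-g$. Both are flows, and their fractional arcs lie in $S(x)$. An arc with $|g_e|=c_e$ is integral in at least one of them, so $S(x')\cap S(x'')\subseteq H$. The cycle spaces of $S(x')$ and $S(x'')$ therefore intersect only in zero. Both lie in the cycle space of $S(x)$, which gives the inequality. □

**Proof of Lemma 2.3:** Reverse the arcs with $y_e=1$. Then $y=0$, and $x$ is a nonnegative circulation with support $S(x)$ and all entries below $1/2$. Write $\gamma=\gamma(x)$.

We maintain a nonnegative circulation $z$ on a set $E$ of remaining arcs. We also maintain a forest $H\subseteq E$ whose arcs point towards its roots. Initially $z=x$, $E=S(x)$, and $H$ is empty.

While $E\ne\emptyset$, take any arc of $E$ and let $v$ be the root of the tree containing its tail. Then $v$ meets an arc of $E$. Perform one of the following steps.

(a) If no arc of $E$ leaves $v$, all arcs entering $v$ have value zero. Delete one of them from $E$, and from $H$ if it lies there.

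(b) Otherwise take an arc $e=(v,w)\in E$. If $w$ is in another tree, add $e$ to $H$.

(c) If instead $w$ is in the tree of $v$, then $e$ closes a directed cycle. Subtract the minimum value on the cycle from all its arcs. Delete one arc of the cycle that now has value zero. Add $e$ to $H$ unless it is the deleted arc.

Each step deletes an arc or adds one to $H$, and arcs leave $H$ only by deletion. So there are at most $2a$ steps. After each step, every arc with $z_e<x_e$ is in $H$ or has been deleted.

The dimension of the cycle space of $E$ falls by at most one per step. Stop when it first equals $\lfloor\gamma/2\rfloor$. To find this moment, first run the process to the end, and then insert the deleted arcs in reverse order into a union-find structure.

At the stopping moment put $x'=2(x-z)$ and $x''=2z$. Since $0\le z\le x$, these are flows satisfying the distance bounds. Also $\gamma(x'')\le\lfloor\gamma/2\rfloor$, because $z$ is supported on $E$.

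Let $D$ be the set of deleted arcs. Let $D_0\subseteq D$ consist of those that lay on no undirected cycle of $E$ when they were deleted. Then $|D\setminus D_0|=\lceil\gamma/2\rceil$.

The set $H\cup D_0$ is a forest. Indeed, a cycle in it would contain an arc of $D_0$, and the whole cycle would still have been in $E$ when the first such arc was deleted. Since $S(x')\subseteq H\cup D$, we conclude that $\gamma(x')\le\lceil\gamma/2\rceil$. □

## APPENDIX B

The proof of Lemma 3.2 uses three standard facts.

$(F_1)$ A chain of prime ideals in a polynomial ring in $N$ variables over a field has at most $N$ strict inclusions [6].

$(F_2)$ (Jacobi) Let $B$ be invertible, and let $I$ and $J$ be equally large sets of its rows and columns. Then $\det(B^{-1}[J,I])=\pm\det B'/\det B$, where $B'$ is obtained from $B$ by deleting $I$ and $J$.

$(F_3)$ In a digraph, let $\kappa(U,W)$ be the maximum number of vertex-disjoint paths from $U$ to $W$. When either argument is fixed, $\kappa$ is a matroid rank function of the other [17].

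We also need a sampling estimate.

**Lemma B.1** *Let $K_1,\dots,K_h,K_{h+1}=\{w\}$ be disjoint sets in a matroid with rank function $\mathrm{rk}$, such that $K_p$ spans $K_{p+1}$ for $1\le p\le h$. Sample each element of $K_1\cup\dots\cup K_h$ independently with probability $\rho$. The sample fails to span $w$ with probability at most $|K_1|(1-\rho)^h$.*

**Proof:** Let $Z_p$ be the part of the sample in $K_1\cup\dots\cup K_p$, and put

$$R_p=\mathrm{rk}(K_p\cup Z_{p-1})-\mathrm{rk}(Z_{p-1}).$$

Given $Z_{p-1}$, choose $U\subseteq K_p$ of size $R_p$ that is independent after contracting $Z_{p-1}$. The set $K_p\cup Z_{p-1}$ spans $K_{p+1}\cup Z_p$. Therefore

$$R_{p+1}\le \mathrm{rk}(K_p\cup Z_{p-1})-\mathrm{rk}(Z_p)\le R_p-|U\cap Z_p|.$$

It follows that $\mathbb E R_{p+1}\le(1-\rho)\,\mathbb E R_p$. Finally, $R_1\le|K_1|$, and $R_{h+1}$ is the indicator of failure. □

**Proof of Lemma 3.2:** Fix an integer $h\ge1$. Mark each row and each column independently with probability $\rho=\min\{1,\ln(4n)/h\}$.

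Call an index $k$ *visible* if there are equally large sets $I$ of marked rows and $J$ of marked columns such that $H_{k-1}-I-J$ has a perfect matching but $H_k-I-J$ has none. We prove two claims.

$(C_1)$ *The number of visible indices is at most the number of marked rows times the number of marked columns.*

Take an indeterminate $\xi_e$ for each edge of $H_0$. Let $B_k$ be the $n\times n$ matrix with entry $\xi_e$ at each edge $e$ of $H_k$, and zero elsewhere. A square submatrix of $B_k$ has nonzero determinant exactly when the corresponding subgraph has a perfect matching. In particular $B_k$ is invertible over $\mathbb Q(\xi)$.

Take a variable $\eta_{ji}$ for each marked column $j$ and marked row $i$. Let $\mathfrak p_k$ be the ideal of polynomials in $\mathbb Q[\eta]$ that vanish under the substitution $\eta_{ji}=(B_k^{-1})_{ji}$. It is prime, because this substitution is a homomorphism into a field.

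Setting $\xi_e=0$ for the edges of $H_{k-1}\setminus H_k$ sends $B_{k-1}$ to $B_k$. Since $\det B_k\neq0$, this map extends to $\mathbb Q[\xi][1/\det B_{k-1}]$ and sends $B_{k-1}^{-1}$ to $B_k^{-1}$. Thus $\mathfrak p_{k-1}\subseteq\mathfrak p_k$.

If $I$ and $J$ show that $k$ is visible, then $(F_2)$ places $\det\eta[J,I]$ in $\mathfrak p_k\setminus\mathfrak p_{k-1}$. Now $(F_1)$ proves $(C_1)$.

$(C_2)$ *If $\ell_k\ge2h+1$, then $k$ is visible with probability at least $1/2$.*

Number the rows and columns so that $M_k=\{(i,i):1\le i\le n\}$ and its missing edge is $(n,n)$. Form a digraph on the vertices $1,\dots,n-1,\sigma,\tau$. For each edge $(i,j)$ of $H_k$ with $i\neq j$, draw an arc from $i$ to $j$. Here a tail $n$ is read as $\sigma$, and a head $n$ as $\tau$.

A $\sigma$-$\tau$ path with $p$ arcs gives a perfect matching of $H_k$ that omits exactly $p$ edges of $M_k$. So the distance from $\sigma$ to $\tau$ is at least $2h+1$. Let $L_p$ be the set of vertices at distance $p$ from $\sigma$. Define

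$$X=\{i\in L_1\cup\dots\cup L_h:\ \text{column } i\text{ is marked}\},$$

$$Y=\{i\in L_{h+1}\cup\dots\cup L_{2h}:\ \text{row } i\text{ is marked}\}.$$

Condition on $Y$, and consider the matroid with rank function $\kappa(\cdot,Y\cup\{\tau\})$. For $1\le p\le h$, every path from $L_{p-1}$ to $Y\cup\{\tau\}$ meets $L_p$. Disjoint paths starting in $L_{p-1}\cup L_p$ can therefore be shortened to start in $L_p$. Hence $L_p$ spans $L_{p-1}$.

Apply Lemma B.1 to the sequence $L_h,\dots,L_1,\{\sigma\}$. Except with probability at most $n(1-\rho)^h\le1/4$,

$$\kappa(X\cup\{\sigma\},Y\cup\{\tau\})=\kappa(X,Y\cup\{\tau\}).\tag{4}$$

Next condition on $X$, and consider $\kappa(X,\cdot)$. Shortening paths at their other end shows that each set in the sequence $L_{h+1},\dots,L_{2h},\{\tau\}$ spans the next. So, except with probability at most $1/4$,

$$\kappa(X,Y\cup\{\tau\})=\kappa(X,Y).\tag{5}$$

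Suppose that (4) and (5) both hold. Take $\kappa(X,Y)$ disjoint paths, with first vertices $J\subseteq X$ and last vertices $I\subseteq Y$. They avoid $\sigma$, which has no entering arc, and $\tau$, which has no leaving arc. Their arcs, together with the edges of $M_k$ whose indices lie on none of the paths, form a perfect matching of $H_{k-1}$ minus the rows $I$ and the columns $J$.

Suppose that $H_k-I-J$ also had a perfect matching, and view its off-diagonal edges as arcs. Each vertex of $J\cup\{\sigma\}$ would have one leaving arc and no entering arc. Each vertex of $I\cup\{\tau\}$ would have one entering arc and no leaving arc. Every other vertex would have equal in-degree and out-degree, at most one. These arcs would contain $|J|+1$ disjoint paths from $X\cup\{\sigma\}$ to $Y\cup\{\tau\}$, contrary to (4) and (5). Hence $k$ is visible, and $(C_2)$ follows.

By $(C_1)$, the expected number of visible indices is at most $\rho^2n^2$. With $c=\sqrt2\,n\ln(4n)$, claim $(C_2)$ then gives

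$$|\{k:\ell_k\ge2h+1\}|\le 2\rho^2n^2\le c^2/h^2\qquad\text{for every }h\ge1.$$

Since $\ell_k\le2+2\lfloor(\ell_k-1)/2\rfloor$, we obtain

$$\sum_{k=1}^T\ell_k\le 2T+2\int_0^\infty\min\{T,c^2/h^2\}\,dh=2T+4c\sqrt T.$$

Every step deletes an edge, so $T\le n^2$ and $2T\le2n\sqrt T$. The right-hand side is therefore at most $8n\sqrt T\ln(4n)$. □
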